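# How much can the JDSVD-V correction equation save? Sharp limits on the acceleration of MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JDSVD-V method of Huang and Jia projects $m$ approximate singular triplets out of the Jacobi–Davidson correction equation instead of one. We determine how far this can accelerate unpreconditioned MINRES in exact arithmetic. Let $n_1$ and $n_m$ be the worst-case numbers of steps needed to reach a relative residual $e^{-L}$ when one and $m$ exact triplets are projected out. We prove that, for every matrix of norm at most one and all targets in $[0,1]$ outside a set of measure $\eta\le1/2$,
$$n_1\le C\Big(1+\frac{m\log(1/\eta)}{L}\Big)n_m+Cm,$$
where $C$ is an absolute constant. Nothing is assumed about the distribution of the singular values. The bound is attained up to a constant factor for all $m\ge4$, $L\ge1$ and $\eta\le1/20$. For $N$ singular values at Chebyshev points, a fixed interior target, $1\ll m\ll N$ and $L/m\to s>0$, the speedup tends to exactly $\pi/(2\arctan\sinh s)$, although the existing convergence bounds differ by a factor of order $m$. If also $m\gg\log N$ and the closest singular value is not nearly tied, the same limit is attained with inexact Ritz vectors and their own residual as the right-hand side.

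## 1. Introduction

Consider a matrix $A\in\mathbb R^{M\times N}$ with $M\ge N$, scaled so that $\|A\|\le1$. For a target $\tau\in[0,1]$, number its singular triplets $(\sigma_i,u_i,v_i)$ so that the distances $d_i=|\sigma_i-\tau|$ satisfy
$$d_1\le d_2\le\dots\le d_N .$$
Hochstenbach's JDSVD method [10] computes $(\sigma_1,u_1,v_1)$ by expanding two search subspaces with approximate solutions of a correction equation. Most of its work goes into these inner solves.

Huang and Jia [12] propose JDSVD-V, whose correction equation is restricted to the complement of $m$ pairs of Ritz vectors. It lies between the standard equation and the fully projected one of Genseberger and Sleijpen [7]. They enclose the spectrum of each equation in one or two intervals and obtain MINRES bounds governed by $d_2$ for JDSVD and by $d_{m+1}$ for JDSVD-V. They infer that the new equation is solved much faster when $d_2\ll d_{m+1}$ [12, Theorem 3.6 and Remark 3.8]. Huang [11] gives the analogous method and analysis for Hermitian eigenproblems. These arguments compare two upper bounds, so they leave open how large the true gain can be.

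It is classical that a Krylov method can remove outlying eigenvalues by itself, after a delay. See Axelsson and Lindskog [1] and van der Sluis and van der Vorst [15] for CG, and Simoncini and Szyld [13] for MINRES. Beckermann and Kuijlaars [3] describe this effect for matrix sequences with a limiting eigenvalue distribution. Beckermann and Helart [2] determine, up to a universal factor, the least norm on an interval of a residual polynomial with prescribed zeros on one side of it.

Our question requires a different comparison. The deflated equation also converges superlinearly, and its spectrum can have clusters and gaps on many scales. Its true iteration count may therefore be far below every interval bound. To our knowledge, no sharp comparison of the two true counts has been available for arbitrary spectra.

We make this comparison for all targets outside a set of small measure. This viewpoint is suggested by the experiments in [12], where the targets are chosen freely. Let $\varepsilon$ be the inner tolerance. Our main result, Theorem 3.1, concerns exact singular vectors and worst-case right-hand sides. It says that, for every matrix and, say, 99% of the targets, the speedup is
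$$O\big(1+m/\log(1/\varepsilon)\big),$$
apart from $O(m)$ steps. This remains true for any other choice of the $m$ triplets. Neither a finer analysis nor a better selection rule can therefore give more in this setting.

We then show that the bound has the right order in all its parameters. For Chebyshev singular values we find the exact limiting speedup at the largest, the smallest and interior singular values. We also construct inexact Ritz vectors that realize this speedup. All results concern a single unpreconditioned inner solve in exact arithmetic.

Section 2 recalls the two equations. Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 concludes.

We write $\|\cdot\|$ for the 2-norm, $T_j$ for the Chebyshev polynomials, and $\|p\|_\infty$ for the maximum of $|p|$ on $[-1,1]$. Polynomials have real coefficients, and logarithms are natural.

## 2. The JDSVD and JDSVD-V correction equations

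Fix $2\le m<N$. Let $(\theta_i,\tilde u_i,\tilde v_i)$ be the Ritz triplets from the current subspaces, ordered by $|\theta_i-\tau|$. Collect the first $k$ left and right Ritz vectors in $\widetilde U_k$ and $\widetilde V_k$, and put
$$\mathcal A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad r_i=(\mathcal A-\theta_iI)\begin{bmatrix}\tilde u_i\\\tilde v_i\end{bmatrix},\qquad \widetilde\Pi_k=\begin{bmatrix}I-\widetilde U_k\widetilde U_k^T&\\&I-\widetilde V_k\widetilde V_k^T\end{bmatrix}.$$
The correction equation is
$$\widetilde\Pi_k(\mathcal A-\tau I)\widetilde\Pi_k\,w=-r_1,\qquad w\in\operatorname{range}\widetilde\Pi_k, \tag{2.1}$$
with $k=1$ in JDSVD and $k=m$ in JDSVD-V. MINRES starts from zero and stops at the relative residual $\varepsilon=e^{-L}$, where $L>0$.

Let $\Pi_k$ be the projector formed from the exact singular vectors. The spectrum of $\mathcal A$ on its range is
$$\Lambda_k=\{\pm\sigma_i:i>k\},\quad\text{together with $0$ if }M>N .$$
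Let $\Phi_k$ and $\Psi_k$ be the canonical angle matrices between the approximate and exact left and right subspaces. By [12, Theorem 3.5], the ordered eigenvalues of the compressions of $\mathcal A$ to the ranges of $\widetilde\Pi_k$ and $\Pi_k$ differ by at most
$$\delta_k=\|A\|\big(\|\sin\Phi_k\|+\|\sin\Psi_k\|\big)^2. \tag{2.2}$$

For a finite set $K\subset\mathbb R$ and $\tau\notin K$, define
$$\nu(K,\tau,L)=\min\{\deg p:\ p(\tau)=1,\ |p|\le e^{-L}\text{ on }K\},\qquad n_k=\nu(\Lambda_k,\tau,L).$$
For a symmetric matrix, the min–max bound on the MINRES residual is attained at each step by some right-hand side [8, 9]. Hence $n_k$ is exactly the worst-case iteration count for the ideal operator $\Pi_k(\mathcal A-\tau I)\Pi_k$ on its range. It is the quantity estimated in [12] when $\delta_k=0$.

The function $\nu$ is nondecreasing in $K$ and in $L$. Placing zeros at all points of $K$, and taking powers, gives
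$$\nu(K,\tau,L)\le\#K,\qquad \nu(K,\tau,jL)\le j\,\nu(K,\tau,L),\quad j=1,2,\dots. \tag{2.3}$$

## 3. Upper bounds on the acceleration

### 3.1. A bound for every matrix

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $A$ with $\|A\|\le1$, every $2\le m<N$, $L>0$ and $0<\eta\le1/2$, all targets $\tau\in[0,1]$ outside a set of measure at most $\eta$ satisfy*
$$n_1\le C\Big(1+\frac{m\log(1/\eta)}{L}\Big)n_m+Cm. \tag{3.1}$$
*At the same targets, (3.1) also holds if $n_m$ is defined by deflating any other $m$ singular triplets, which may depend on $\tau$.*

We deduce this from a statement about arbitrary finite sets. That statement applies equally to the Hermitian problem of [11].

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda\subset[0,1]$ be finite, let $k\ge1$ and $0<\eta\le1/2$, and let $H\ge C_0k\log(1/\eta)$. For all $\tau\in[0,1]$ outside a set of measure at most $\eta$, and all $D\subset\Lambda$ with $\#D\le k$,*
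$$\nu(\Lambda,\tau,H)\le344\,\big(\nu(\Lambda\setminus D,\tau,H)+k\big).$$

The obvious approach multiplies a good polynomial for $\Lambda\setminus D$ by linear factors that vanish on $D$. These factors can be huge elsewhere. Damping them on all of $[0,1]$ may cost far more than the original degree. We instead obtain the damping from the optimal polynomial itself, by dividing out its $k$ zeros closest to $\tau$. The first lemma controls the quotient.

**Lemma 3.3.** *Let $P$ have degree at least $k$. Suppose that $|P(0)|\ge e^{7k}$, and that $P(z)\in[-1,1]$ only for real $z$. Order its zeros $\rho_j$ by modulus, and assume $|\rho_k|=1$. Put*
$$\omega(z)=\prod_{j\le k}(z-\rho_j),\qquad F=P/\omega,\qquad G=\log|F(0)|,\qquad \widehat F=F/F(0).$$
*Then $G\ge\log|P(0)|$, and*
$$|\widehat F(z)|\le e^{26G}\ \ (|z|\le2),\qquad \big|\log|\widehat F(z)|\big|\le60G|z|\ \ (|z|\le1/10). \tag{3.2}$$

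*Proof.* The first assertion holds because $|\omega(0)|\le1$.

Let $h=\log|P+\sqrt{P^2-1}|$, with the branch for which $h>0$. This function is harmonic in the upper half-plane, and
$$\log|P|\le h\le\log(2|P|+1).$$
Harnack's inequality in the half-plane gives
$$h(\mathrm i)\le3h(\mathrm i/3),\qquad h(x+2\mathrm i)\le\tfrac92h(\mathrm i)\quad(-2\le x\le2). \tag{3.3}$$

For $0\le t\le1$ we have $\log(1+t/9)\le\frac16\log(1+t)$. Apply this with $t=\rho_j^{-2}$ for $j>k$. Since $|\omega(\mathrm i)|\ge1$, we get
$$\log|F(\mathrm i/3)|-G\le\tfrac16\big(\log|F(\mathrm i)|-G\big)\le\tfrac16\big(h(\mathrm i)-G\big).$$
Also $|\omega(\mathrm i/3)|\le e^{k/18}$ and $|P(\mathrm i/3)|\ge|P(0)|\ge1$. Therefore
$$\tfrac13h(\mathrm i)\le\log3+\tfrac k{18}+G+\tfrac16\big(h(\mathrm i)-G\big),$$
and so $h(\mathrm i)\le5G+6\log3+k/3\le6G$.

All zeros of $P$ are real. On $|z|=2$ we thus have $|P(z)|\le|P(\operatorname{Re}z+2\mathrm i)|\le e^{27G}$ by (3.3), while $|\omega(z)|\ge1$. The maximum principle gives the first bound in (3.2).

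The function $26G-\log|\widehat F|$ is then nonnegative and harmonic in the unit disc, with value $26G$ at zero. Harnack's inequality gives $|\log|\widehat F(z)||\le52G|z|/(1-|z|)$, which implies the second bound. ∎

The second lemma defines the exceptional targets. It uses a stopping time of Calderón–Zygmund type and a small-value estimate in the spirit of Cartan's lemma.

Fix $\Lambda$, $k$, $H$ and $\eta$. For a half-open dyadic interval $J\subset[0,1)$ of length $|J|$, let $3J$ be its closed concentric triple. Let $z_J$ be its midpoint plus $\mathrm i|J|$. For real $x$ and $\rho$,
$$\frac{|x-\rho|}{|z_J-\rho|}\le1+\frac{|x-z_J|}{|J|},\qquad\text{which is at most $3$ if }x\in3J. \tag{3.4}$$
Call $J$ *thin* if some nonzero polynomial $q$ of degree at most $2k$, with only real zeros, satisfies
$$|q(x)|\le e^{-H/2}|q(z_J)|\qquad(x\in\Lambda\cap3J).$$

**Lemma 3.4.** *Put $R=(10/\eta)^{4k}$. There is a set $X$ of measure at most $\eta$ with the following property. Whenever $\tau\notin X$ lies in a thin interval $J$, there is a polynomial $\hat q$ of degree at most $2k$ with $\hat q(\tau)=1$ and*
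$$|\hat q|\le Re^{-H/2}\ \text{ on }\Lambda\cap3J,\qquad |\hat q(x)|\le R\Big(1+\frac{|x-\tau|}{|J|}\Big)^{2k}\ \text{ on }\mathbb R. \tag{3.5}$$

*Proof.* The maximal thin intervals are disjoint. For each such interval $I$, fix a polynomial $q_I$ as in the definition.

For real $\rho$ and $\tau\in I$,
$$\Big|\frac{z_I-\rho}{\tau-\rho}\Big|^{1/2}\le1+\Big(\frac{2|I|}{|\tau-\rho|}\Big)^{1/2}.$$
The mean of the right-hand side over $\tau\in I$ is at most $5$. Apply the arithmetic–geometric mean inequality to the factors of $q_I$, padded with ones to make $2k$ factors. It shows that $|q_I(z_I)/q_I(\tau)|^{1/(4k)}$ also has mean at most $5$. Hence
$$|q_I(z_I)/q_I(\tau)|\le(5/\eta)^{4k}$$
outside a subset of $I$ of measure at most $\eta|I|$. Let $X$ be the union of these subsets.

Given $\tau$ and $J$, let $I\supset J$ be the maximal thin interval, and set $\hat q=q_I/q_I(\tau)$. The first bound in (3.5) follows from $3J\subset3I$. The second follows from (3.4), because $1+|x-z_I|/|I|\le3+|x-\tau|/|J|$. ∎

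*Proof of Theorem 3.2.* Let $\tau\in[0,1)\setminus(X\cup\Lambda)$, and put $K=\Lambda\setminus D$ and $n=\nu(K,\tau,H)$. If $\#K\le n$, then $\nu(\Lambda,\tau,H)\le n+k$ by (2.3). So assume $\#K\ge n+1$.

*Step 1: the optimal polynomial.* Let $P$ maximize $P(\tau)$ among polynomials of degree at most $n$ with $|P|\le1$ on $K$. Then $P(\tau)\ge e^H$.

This problem is equivalent to best approximation of $1/(x-\tau)$ on $K$ with weight $|x-\tau|$ and degree at most $n-1$. By the alternation theorem, $\operatorname{sign}(x-\tau)P(x)$ alternates between $\pm1$ at $n+1$ points of $K$. For $-1<c<1$, the polynomial $P-c$ therefore has at least $n-1$ real zeros, so all its zeros are real. By continuity the same holds for $c=\pm1$. Thus $P^{-1}([-1,1])\subset\mathbb R$. This property is classical; see [4, Section 3].

Replace $P$ by $T_j\circ P$ with $j=\lceil k/\deg P\rceil$. This preserves the last property, the bound on $K$ and the inequality $P(\tau)\ge e^H$. Now $k\le\deg P\le n+k$.

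Translate and rescale the line so that $\tau=0$ and the $k$th closest zero of $P$ has modulus one. We carry $\Lambda$ and the dyadic intervals along, which does not affect thinness or (3.5). Lemma 3.3 applies and gives $G\ge H$. Set
$$y=\frac{H}{50000\,G}.$$
By (3.2),
$$\big|\log|\widehat F(x)|\big|\le H/200\ \ (|x|\le4y),\qquad \big|\log|\widehat F(x)|\big|\le H/830\ \ (|x|\le y). \tag{3.6}$$

*Step 2: a thin interval.* Let $J$ be the shortest dyadic interval that contains the target and has length at least $y$. If there is none, let $J$ be the top interval, which is the image of $[0,1)$. In both cases
$$\Lambda\cap[-y,y]\subset3J\subset[-4y,4y].$$
Moreover, $|J|\ge y$ whenever $\Lambda$ has a point outside $[-y,y]$.

For $x\in K\cap3J$, (3.6) gives
$$|\omega(x)|=\frac{|P(x)|}{|F(x)|}\le\frac{e^{H/200}}{|F(0)|}\le e^{-H+H/200}|\omega(0)|.$$
The polynomial $q(x)=\omega(x)\prod_{\lambda\in D}(x-\lambda)$ vanishes on $D$. By (3.4) it satisfies
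$$|q(x)|\le9^ke^{-H+H/200}|q(z_J)|\qquad(x\in K\cap3J).$$
Thus $J$ is thin if $C_0$ is large. Let $\hat q$ be the polynomial supplied by Lemma 3.4.

*Step 3: a polynomial for the whole set.* Define
$$Z(x)=\prod_{\lambda\in D,\ |\lambda|>y}\Big(1-\frac x\lambda\Big),\qquad \hat\omega(x)=\prod_{j\le k,\ |\rho_j|\ge y/2}\Big(1-\frac x{\rho_j}\Big),$$
and
$$Q=\hat q\,Z\,(\hat\omega\widehat F)^{80}\,\widehat F^{\,3}.$$
Then $Q(0)=1$ and $\deg Q\le3k+83(n+k)$. We bound $Q(x)$ for $x\in\Lambda$ in three cases.

(i) Let $|x|\le y$. Every factor of $Z$ and $\hat\omega$ has modulus at most $3$. By (3.5) and (3.6), if $C_0$ is large,
$$|Q(x)|\le R\,e^{-H/2}\,3^{81k}\,e^{H/10}\le e^{-H/4}.$$

(ii) If $|x|>y$ and $x\in D$, then $Q(x)=0$.

(iii) Let $|x|>y$ and $x\in K$, and put $\xi=(1+|x|)/y$. Since $|J|\ge y$, we have $|\hat q(x)Z(x)|\le R\xi^{3k}$.

Each $\rho_j$ with $j\le k$ contributes a factor to $|\hat\omega(x)/\omega(x)|$. This factor is $1/|\rho_j|$ if $|\rho_j|\ge y/2$, and $1/|x-\rho_j|$ otherwise. Both are at most $2/y$. Since $|P(x)|\le1$,
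$$|\hat\omega(x)\widehat F(x)|\le(2/y)^ke^{-G}.$$
We also have
$$\xi^k|\widehat F(x)|\le(3/y)^ke^{26G}.$$
For $|x|\le2$ this follows from (3.2). For $|x|>2$ it follows from $|F(x)|\le(|x|-1)^{-k}$. Multiplying these estimates gives
$$|Q(x)|\le R\,(3/y)^{83k}e^{-2G}.$$
Finally $k\log(3/y)\le13kG/H$. Hence $|Q(x)|\le e^{-G}\le e^{-H}$ if $C_0$ is large.

Thus $|Q^4|\le e^{-H}$ on $\Lambda$, and $\deg Q^4\le344(n+k)$. ∎

*Proof of Theorem 3.1.* Let $\Lambda_0$ be the full spectrum of $\mathcal A$. Deflating $m$ triplets removes at most $2m$ of its points. Map $[-1,1]$ affinely onto $[0,1]$, and apply Theorem 3.2 with $k=2m$, with $\eta/2$ in place of $\eta$, and with
$$H=jL,\qquad j=\lceil2C_0m\log(2/\eta)/L\rceil .$$
By (2.3), $n_1\le\nu(\Lambda_0,\tau,H)\le344(jn_m+2m)$ outside a set of measure at most $\eta$. This implies (3.1). ∎

*Remark 3.5.* The additive term in (3.1) is necessary. If $M=N=m+1$ and the singular values are distinct and positive, then $n_m\le2$, whereas $n_1=2m$ for large $L$.

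### 3.2. An explicit bound with inexact Ritz vectors

The constant in Theorem 3.1 is large. If we compare only with the interval bound of [12], the classical outlier argument [1] and an average over targets give small constants. They also allow inexact vectors. The condition $d_{m+1}\le\tau$ below holds throughout the interior case of [12, Theorem 3.6].

**Proposition 3.6.** *Suppose that $d_1>0$, $d_{m+1}\le\tau$ and $\delta_1\le d_2/2$. Put*
$$\alpha=d_{m+1}-\delta_1,\qquad\beta=\|A\|+\tau+\delta_1,\qquad S(\tau)=\sum_{i=1}^m\log\frac{d_{m+1}}{d_i}.$$
*Then MINRES solves the standard equation, (2.1) with $k=1$, in at most*
$$\frac\beta\alpha\Big(\log\frac2\varepsilon+S(\tau)+2.4m\Big)+2m \tag{3.7}$$
*steps. Moreover, every $A$ with $\|A\|\le1$ satisfies $\int_0^1S(\tau)\,d\tau\le2m\log(1+\sqrt2)<1.77m$.*

*Proof.* By (2.2), the eigenvalues of the shifted operator have modulus in $[\alpha,\beta]$, apart from at most $m-1$ outliers. These can be indexed by distinct $i\in\{2,\dots,m\}$ so that $d_i/2\le|\mu_i|<\alpha$.

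Let $\ell$ be the least odd integer with $\ell\ge\beta/\alpha$. For each outlier take the polynomial
$$\Big(1-\frac\lambda{\mu_i}\Big)\frac{T_\ell(\lambda/\beta)}{T_\ell'(0)\,\lambda/\beta}.$$
It has degree $\ell$, equals one at zero, and is bounded by $4d_{m+1}/d_i$ for $\alpha\le|\lambda|\le\beta$. Multiply all these by the normalized Chebyshev polynomial of degree $j$ in $\lambda^2$ for $[\alpha^2,\beta^2]$, which is bounded by $2e^{-2j\alpha/\beta}$ there. Choosing the least sufficient $j$ gives (3.7), since $1+\log4<2.4$.

For the integral, sort the singular values as $s_1\le\dots\le s_N$. With ties broken suitably, $s_i$ is among the $m$ closest to $\tau$ on the interval
$$I_i=\big[(s_{i-m}+s_i)/2,\ (s_i+s_{i+m})/2\big]=[s_i-a,\ s_i+b].$$
Here a left or right endpoint whose index is out of range is replaced by $0$ or $1$. Then $\sum_i|I_i|=m$. Put $c=2\log(1+\sqrt2)$. It suffices to show that the integral of $\log(d_{m+1}/|\tau-s_i|)$ over $I_i$ is at most $c|I_i|$.

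If $i+m\le N$, then $d_{m+1}\le2b+s_i-\tau$ on $I_i$. The integral is then at most
$$b\log4+\int_0^a\log(1+2b/t)\,dt\le c(a+b).$$
Indeed, the left side minus the right side is largest at $a=(\sqrt2-1)b$, where it vanishes. The case $i>m$ is symmetric. In the remaining case $I_i=[0,1]$ and $d_{m+1}\le1$, so the integral is at most $1+\log2<c$. ∎

*Remark 3.7.* When $\alpha\ll\beta$ and the $\delta_k$ are negligible, the interior bound of [12] guarantees about $(\beta/\alpha)\log(2/\varepsilon)$ steps for JDSVD-V. Up to $2m$ steps, the standard equation has the same guarantee with $\log(2/\varepsilon)$ increased by $S(\tau)+2.4m$. The mean of this increase over $[0,1]$ is below $4.2m$.

## 4. Sharpness of the bounds

### 4.1. A tight cluster

**Theorem 4.1.** *Let $m\ge4$, $L\ge1$ and $0<\eta\le1/20$. There are a square matrix $A$ with $\|A\|\le1$ and an interval $I$ of length $2\eta$ such that every $\tau\in I$ that is not a singular value satisfies*
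$$n_m\le4L,\qquad n_1\ge\tfrac1{27}\,m\log(1/\eta).$$
*At these targets the two sides of (3.1) agree up to an absolute factor, in the sense that the right-hand side is $O(n_1)$.*

*Proof.* We use the following case of the Ehlich–Zeller inequality [6]. A polynomial of degree at most $k/2$ is bounded on an interval by $\sqrt2$ times its maximum modulus at the $k$ Chebyshev zeros of that interval.

Let $I=[\frac14-\eta,\frac14+\eta]$. Place $m$ singular values at the $\lfloor m/2\rfloor$ Chebyshev zeros of $I$, using each zero at least twice. All these zeros then belong to $\Lambda_1$. Place the other singular values at $N_0\ge m\log(1/\eta)$ Chebyshev zeros of $[\frac34,1]$.

The polynomial $(\frac{25}{32}-x^2)/(\frac{25}{32}-\tau^2)$ has modulus below $1/e$ on $\Lambda_m$. Hence $n_m\le2\lceil L\rceil\le4L$.

Suppose that $p$ has degree $n<m\log(1/\eta)/27$, with $p(\tau)=1$ and $|p|\le1/e$ on $\Lambda_1$. The Ehlich–Zeller inequality gives $|p|\le1$ on $[\frac34,1]$. The Bernstein–Walsh inequality then gives $|p(z)|\le27^n\le\eta^{-m/8}$ for $|z-\frac14|\le1$.

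Let $j=\lfloor m/4\rfloor\ge1$. By Cauchy's estimates, $p$ differs on $I$ from its Taylor polynomial of degree $j$ at $\frac14$ by at most
$$2\eta^{j+1-m/8}\le2\eta^{(j+1)/2}\le0.1 .$$
Applying the Ehlich–Zeller inequality to that Taylor polynomial yields
$$1=p(\tau)\le0.1+\sqrt2\,(1/e+0.1)<1,$$
a contradiction. The last assertion follows from the two bounds and $n_m\le n_1$. ∎

In particular, the exceptional set in Theorem 3.1 cannot be dispensed with. A target placed inside a sufficiently tight cluster can gain an arbitrarily large factor.

### 4.2. The exact speedup for Chebyshev singular values

Let $A$ be an $N\times N$ matrix with singular values
$$\cos\frac{(2j-1)\pi}{4N},\qquad j=1,\dots,N. \tag{4.1}$$
The eigenvalues of $\mathcal A$ are then the zeros of $T_{2N}$.

**Theorem 4.2.** *Fix $\tau\in[0,1]$ and $s>0$. Put $b=m$ if $0<\tau<1$, and $b=2m$ if $\tau\in\{0,1\}$. For the matrices (4.1), let $N\to\infty$ with $m\to\infty$, $m/N\to0$ and $L/b\to s$. Then*
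$$\frac{n_1}{2N}\to1,\qquad \frac{n_m}{2N}\to\frac2\pi\arctan\sinh s,\qquad \frac{n_1}{n_m}\to\frac{\pi}{2\arctan\sinh s}. \tag{4.2}$$

The proof treats a residual polynomial as a band-limited function with missing samples. Put
$$x(u)=\cos\frac{\pi(u-1/2)}{2N}.$$
For $k\in\{1,m\}$, call an integer $u$ *missing* if $x(u)\notin\Lambda_k$. For large $N$, the missing integers form runs of length $b_k$, where $b_m=b$ and $b_1\le2$. Distinct runs are at least $cN$ apart, for some $c=c(\tau)>0$.

For $0<t<\pi$, define $\kappa(t)>0$ and $v_t$ by
$$\cosh\kappa(t)=\frac1{\cos(t/2)},\qquad v_t(\vartheta)=\frac{2\cos\vartheta+1-\cos t}{1+\cos t}.$$
The function $v_t$ decreases on $[0,\pi]$, with $v_t(0)=\cosh2\kappa(t)$, $v_t(t)=1$ and $v_t(\pi)=-1$. The exponent $\kappa$ is familiar from Slepian's discrete concentration problem [14]. The function $T_j\circ v_t$ used below is Dolph's window [5].

**Lemma 4.3.** *In the setting of Theorem 4.2, fix $0<t<t'<\pi$. There is a constant $C'$ such that, for large $N$, for $k\in\{1,m\}$ and for $\deg p\le2Nt/\pi$,*
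$$\|p\|_\infty\le C'e^{b_k\kappa(t')}\max_{\Lambda_k}|p|.$$

*Proof.* Choose a real $u_0$ with $|p(x(u_0))|=\|p\|_\infty$. Let $\ell=\lceil b_k\kappa(t')\rceil+\ell_0$, where the integer constant $\ell_0$ is fixed below. With $\operatorname{sinc}z=\sin z/z$, put
$$g(u)=p(x(u))\,\operatorname{sinc}^2\frac{(t'-t)(u-u_0)}4\,\operatorname{sinc}^\ell\frac{3e(u-u_0)}{cN}.$$
Since $\ell=o(N)$, the Fourier transform of $g$ is supported in $(-t',t')$ for large $N$.

At most one missing run meets $|u-u_0|<cN/3$. Call it $W$, and let $W$ be empty if there is none. On every other run the last factor of $g$ has modulus at most $e^{-\ell}$. Hence
$$\sum_{u\in\mathbb Z\setminus W}|g(u)|\le B:=C_1\Big(\max_{\Lambda_k}|p|+e^{-\ell}\|p\|_\infty\Big),$$
where $C_1$ depends only on $t'-t$.

By Poisson summation, $\Gamma(\vartheta)=\sum_{u\in\mathbb Z}g(u)e^{-\mathrm iu\vartheta}$ equals the Fourier transform of $g$ on $[-\pi,\pi]$. It therefore vanishes for $t'\le|\vartheta|\le\pi$. Fourier inversion gives $\|p\|_\infty=|g(u_0)|\le\max|\Gamma|$.

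Let $\Gamma_W$ be the part of the sum over $W$, so that $|\Gamma-\Gamma_W|\le B$. Since $g$ is real, $|\Gamma_W|^2$ is a polynomial of degree less than $b_k$ in $\cos\vartheta$, and hence in $v_{t'}(\vartheta)$. It is at most $B^2$ when $v_{t'}\in[-1,1]$. Chebyshev's extremal inequality gives $|\Gamma_W|^2\le B^2\cosh(2b_k\kappa(t'))$ for all real $\vartheta$. Thus
$$\|p\|_\infty\le2e^{b_k\kappa(t')}B\le2C_1e^{b_k\kappa(t')}\max_{\Lambda_k}|p|+2C_1e^{-\ell_0}\|p\|_\infty .$$
Choose $\ell_0$ so that $2C_1e^{-\ell_0}\le1/2$. ∎

**Lemma 4.4.** *In the setting of Theorem 4.2, fix $0<t<\pi$. For large $N$ there is a polynomial $p$ of degree at most $2Nt/\pi$ with*
$$p(\tau)=1,\qquad\|p\|_\infty=O(m),\qquad\max_{\Lambda_m}|p|\le e^{-b\kappa(t)+o(b)}.$$

*Proof.* Take $u_*\in[\frac12,N+\frac12]$ with $x(u_*)=\tau$, and let $u_c$ be a nearest integer. For $k=m$, the integers $u_c-j,\dots,u_c+j$ are missing for some $j=b/2-o(b)$. For $\tau\in\{0,1\}$ this follows from symmetry. For $0<\tau<1$ it holds because $x'$ is constant up to a factor $1+o(1)$ across the run.

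Let $\chi=T_j\circ v_t$. This trigonometric polynomial of degree $j$ decreases from $\chi(0)=\cosh(2j\kappa(t))$ to $1$ on $[0,t]$. It has modulus at most one on $[t,\pi]$. With $\vartheta_l=\pi l/(2N)$ and $n=\lfloor2Nt/\pi\rfloor$, set
$$f(u)=\frac1{4N}\sum_{|l|\le n}\chi(\vartheta_l)\cos\big(\vartheta_l(u-u_c)\big).$$
Then $|f|\le\chi(0)$ on $\mathbb R$. If the integer $u$ is not missing, the same sum over $-2N<l\le2N$ vanishes by discrete orthogonality. The omitted terms have $|\chi(\vartheta_l)|\le1$, so $|f(u)|\le1$.

At $u=u_*$ every cosine is at least $\cos(t/2)$. Bernstein's inequality gives $\chi(\vartheta)\ge\chi(0)/2$ for $|\vartheta|\le1/(2j)$. Therefore
$$f(u_*)\ge\frac{\cos(t/2)}{8\pi j}\,\chi(0).$$
If $\tau=1$, then $1-u_*=u_*$. Otherwise $\pi(1-u_*-u_c)/(2N)$ tends to $-2\arccos\tau\notin2\pi\mathbb Z$. Summation by parts, using the monotonicity of $\chi$, then gives
$$f(1-u_*)=O(\chi(0)/N)=o(f(u_*)).$$

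The function $f(u)+f(1-u)$ is a polynomial of degree at most $n$ in $x(u)$. It is bounded by $2$ on $\Lambda_m$ and by $2\chi(0)$ on $[-1,1]$. Its value at $\tau$ is at least a constant times $\chi(0)/j$. Dividing by this value gives $p$. ∎

*Proof of Theorem 4.2.* The function $\kappa$ is increasing, and $\kappa(t_*)=s$ at $t_*=2\arctan\sinh s$.

For $t_*<t<\pi$, Lemma 4.4 gives $n_m\le2Nt/\pi$ for large $N$. For $t<t'<t_*$, the inequality $n_m\le2Nt/\pi$ would imply $1\le C'e^{b\kappa(t')-L}$ by Lemma 4.3. This is false for large $N$.

Since $b_1\le2$ and $L\to\infty$, the same lemma gives $n_1>2Nt/\pi$ for every fixed $t<\pi$ and large $N$. Finally, $n_1\le2N-2$ by (2.3). ∎

*Remark 4.5.* For an interior target, the interval bounds of [12] give iteration counts whose ratio has the order of $d_{m+1}/d_2$, which here is of order $m$. The true ratio (4.2) stays bounded. It behaves like $\pi/(2s)$ as $s\to0$. So the term $m/L$ in (3.1) is needed at every fixed target, even without a tight cluster. As $s\to\infty$, the ratio is only $1+(4/\pi+o(1))e^{-s}$.

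To indicate the scale, take $\varepsilon=10^{-3}$ and an interior target. For $m=5,10,20$ the limit formula gives $1.46$, $2.45$ and $4.64$. These are values of the formula and are not measured counts.

### 4.3. Attainment by actual correction equations

The right-hand side of (2.1) is the same for both methods, and it is orthogonal to all the Ritz vectors. It is therefore not evident that worst-case counts describe any actual pair of equations. We now show that they do.

**Theorem 4.6.** *In the setting of Theorem 4.2, assume also that $m/\log N\to\infty$ and $d_2-d_1\ge N^{-3}$. There are $m$-dimensional left and right search subspaces with*
$$\|\sin\Phi_m\|=\varepsilon^{2/3},\qquad\Psi_m=0,\qquad\|r_i\|=(1+o(1))\|r_1\|\quad(i\le m),$$
*such that MINRES applied to (2.1) takes $(1+o(1))n_k$ steps, both for $k=1$ and for $k=m$.*

These subspaces meet the accuracy assumptions of [12]: the residual norms are comparable, and $\delta_m=o(d_{m+1})$.

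*Proof.* Every fixed power of $N$ is $\varepsilon^{o(1)}$. Use singular vector coordinates, so that $A=\operatorname{diag}(\Sigma,\Sigma')$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Let $a\in\mathbb R^m$ and $z\in\mathbb R^{N-m}$ be the unit vectors with equal positive entries. Put
$$\phi=\varepsilon^{2/3},\qquad\gamma=\sqrt{1-\phi^2},\qquad E=I-(1-\gamma)aa^T .$$
Take the left and right subspaces with orthonormal bases
$$\begin{bmatrix}E\\ \phi za^T\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I\\0\end{bmatrix}.$$
They have the stated angles.

The projected matrix is $E\Sigma=\Sigma+O(\phi^2)$. The eigenvalues $\pm\sigma_i$ are separated by at least a constant times $N^{-2}$. Hence the singular triplets $(\theta_i,c_i,g_i)$ of $E\Sigma$ lie within $\varepsilon^{4/3+o(1)}$ of the triplets $(\sigma_i,e_i,e_i)$ of $\Sigma$. In particular, $\theta_1$ is the Ritz value closest to $\tau$.

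Using $E\Sigma g_i=\theta_ic_i$, $\Sigma Ec_i=\theta_ig_i$ and $E^{-1}-E=(\phi^2/\gamma)aa^T$, we obtain
$$r_i=(a^Tc_i)\begin{bmatrix}\theta_i\phi^2a/\gamma\\-\theta_i\phi z\\0\\ \phi\Sigma'z\end{bmatrix}.$$
Thus $\|r_i\|^2=(\phi^2/m)(\tau^2+\frac12+o(1))$, uniformly for $i\le m$.

Put $r=r_1/\|r_1\|$. The eigenvectors of $\mathcal A$ are $(e_j^T,\pm e_j^T)^T/\sqrt2$. The components of $r$ along them have modulus
$$\varepsilon^{2/3+o(1)}\quad(j\le m),\qquad\varepsilon^{o(1)}\quad(j>m). \tag{4.3}$$

We next compare the actual and ideal operators. Fix $k\in\{1,m\}$, drop this index from the projectors, and put $\widetilde{\mathcal A}=\widetilde\Pi\mathcal A\widetilde\Pi$ and $Y=\Pi\widetilde\Pi$. We have $\psi:=\|\Pi-\widetilde\Pi\|\le\varepsilon^{2/3+o(1)}$. Since $\Pi$ commutes with $\mathcal A$,
$$Y\widetilde{\mathcal A}-\mathcal AY=-\big[\Pi(I-\widetilde\Pi)\big]\big[(I-\widetilde\Pi)\mathcal A\widetilde\Pi\big].$$
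The two brackets have norms at most $\psi$ and $2\psi$.

In eigenbases of $\mathcal A$ and $\widetilde{\mathcal A}$, the entries of $Yp(\widetilde{\mathcal A})-p(\mathcal A)Y$ are those of this matrix times divided differences of $p$. For $\deg p\le2N$, Markov's inequality bounds the divided differences by $4N^2\|p\|_\infty$. Taking Frobenius norms, and using $\widetilde\Pi r=r$, gives
$$\|\Pi p(\widetilde{\mathcal A})r-p(\mathcal A)\Pi r\|\le\varepsilon^{4/3+o(1)}\|p\|_\infty. \tag{4.4}$$

For the lower bounds, suppose that MINRES stops within $2Nt/\pi$ steps, where $t<\pi$. Then some $p$ of at most this degree has $p(\tau)=1$ and $\|p(\widetilde{\mathcal A})r\|\le\varepsilon$. Since $\|p\|_\infty\ge1$, (4.3) and (4.4) imply
$$\max_{\Lambda_k}|p|\le\begin{cases}\varepsilon^{1/3+o(1)}\|p\|_\infty,&k=1,\\ \varepsilon^{1+o(1)}\|p\|_\infty,&k=m.\end{cases}$$
For large $N$ this contradicts Lemma 4.3, for every $t<\pi$ when $k=1$ and for every $t<t_*$ when $k=m$.

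For the upper bound with $k=1$, note that $\delta_1\le4\psi^2<d_2$. By (2.2) the operator is nonsingular on its range, so MINRES stops within $2N-2$ steps.

For $k=m$ and $t_*<t<\pi$, take $p$ from Lemma 4.4. On the range of $\widetilde\Pi$ we have $\|\Pi w\|\ge(1-\psi)\|w\|$. Hence (4.4) gives
$$(1-\psi)\|p(\widetilde{\mathcal A})r\|\le\varepsilon^{\kappa(t)/s+o(1)}+\varepsilon^{4/3+o(1)}=o(\varepsilon).$$
So MINRES stops within $2Nt/\pi$ steps. Comparison with (4.2) completes the proof. ∎

## 5. Conclusions

We have determined the largest gain that the JDSVD-V equation can offer outside a set of targets of measure $\eta$. With exact singular vectors and worst-case right-hand sides, it is of order $1+m\log(1/\eta)/\log(1/\varepsilon)$, apart from $O(m)$ steps. Beyond that additive term, a large gain requires either many more than $\log(1/\varepsilon)$ deflated triplets or an exceptional target. For Chebyshev singular values we have found the exact limiting speedup and realized it with inexact Ritz vectors.

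The exceptional set in Theorem 3.1 may contain the targets of the extreme singular values, which are covered here only for the family (4.1). The subspaces of Theorem 4.6 are constructed, and we do not claim that the outer iteration generates them. Savings from the thick restart of [12], and the effect of preconditioning, are separate questions.

## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] B. Beckermann and T. Helart, *On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients*, arXiv:1707.07871.

[3] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[4] J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, arXiv:2008.09669.

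[5] C. L. Dolph, *A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level*, Proc. IRE, 34 (1946), pp. 335–348.

[6] H. Ehlich and K. Zeller, *Schwankung von Polynomen zwischen Gitterpunkten*, Math. Z., 86 (1964), pp. 41–44.

[7] M. Genseberger and G. L. G. Sleijpen, *Alternative correction equations in the Jacobi–Davidson method*, Numer. Linear Algebra Appl., 6 (1999), pp. 235–253.

[8] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[9] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[10] M. E. Hochstenbach, *A Jacobi–Davidson type SVD method*, SIAM J. Sci. Comput., 23 (2001), pp. 606–628.

[11] J. Huang, *JD-V: A new variant of Jacobi–Davidson method for large Hermitian eigenproblems*, arXiv:2607.10635.

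[12] J. Huang and Z. Jia, *New Jacobi–Davidson type methods for the large SVD computations*, arXiv:2404.12568.

[13] V. Simoncini and D. B. Szyld, *On the superlinear convergence of MINRES*, in Numerical Mathematics and Advanced Applications 2011, Springer, 2013.

[14] D. Slepian, *Prolate spheroidal wave functions, Fourier analysis, and uncertainty—V: The discrete case*, Bell System Tech. J., 57 (1978), pp. 1371–1430.

[15] A. van der Sluis and H. A. van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., 48 (1986), pp. 543–560.
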